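# Unit-free price adjustment with bounded memory is not globally convergent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The price adjustment process behind the $(2^{n+1}-2)$-ray algorithm compares current prices with the starting prices, however far it has moved. We show that bounded memory cannot replace this comparison when there are three or more goods. The mechanisms considered take bounded steps in log prices and do not depend on the units of the goods. They may use the excess demand function on a whole neighbourhood of the current prices. They are continuous with a compact memory space, or finite automata on a price grid, and they must work from every initial price and memory state.

Every deterministic mechanism of this kind has a run that stays away from all equilibria of some smooth excess demand function with the usual boundary behaviour. Randomization helps, but the best worst-case expected number of steps is exponential in a parameter $D$ that bounds the distance to equilibrium in log prices. With $O(\log D)$ bits of memory, $O(D^n)$ steps suffice for a fixed number $n+1$ of goods. For deterministic automata with three goods this order of memory is also necessary.

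Keywords: excess demand, equilibria, price adjustment, memory, integer labelling

## 1. Introduction

Let $z$ be the excess demand function of an exchange economy with $n+1$ goods. Since Scarf (1960) and Gale (1963) showed that Walras' tatonnement can be unstable, one has looked for a process that finds a zero of every such function from every starting price vector. The global Newton method of Smale (1976) uses the Jacobian of $z$, and its guarantee concerns starting points on the boundary of the price simplex [see also Keenan (1981)].

Doup, van der Laan and Talman (1984) gave a simplicial algorithm that can start at any interior point. In the version that works with $z$ itself, it follows approximately a path on which

$$
\begin{aligned}
p_j/p_j^0&=\max_i\,p_i/p_i^0 &&\text{if } z_j(p)>0,\\
p_j/p_j^0&=\min_i\,p_i/p_i^0 &&\text{if } z_j(p)<0,
\end{aligned}\tag{1.1}
$$

where $p^0$ is the starting point. The exact process was studied by van der Laan and Talman (1987), and Herings (1997) proved its generic convergence. The conditions (1.1) involve only the signs of the excess demands, and they do not depend on the units of the goods. However, they refer to $p^0$ forever. So does the process of Kamiya (1990) [see Herings (2002) for a comparison].

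It is natural to ask whether a better informed auctioneer could do without such a reference. She might use higher derivatives, recent prices, adaptive expectations, finitely many regimes or random experiments. In this paper we answer the question for mechanisms that are independent of units and have to work from every initial condition.

Let $D$ be how far a normalized log price has to fall from its starting value before the good is sure to be in excess demand. For fixed $n\ge2$ we obtain the following worst-case times for passing near an equilibrium.

| mechanism | expected number of steps |
|---|---|
| any fixed deterministic one with bounded memory | infinite for large $D$ |
| any fixed random one with bounded memory | at least $e^{cD}$ for large $D$ |
| a random one without memory, using signs only | at most $e^{CD}$ |
| a deterministic one with $O(\log D)$ bits, using signs only | $O(D^n)$ |

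The closest earlier results are those of Saari and Simon (1978) and Saari (1985). The former shows that an effective mechanism needs nearly the whole Jacobian, and leaves open what can be done with more information. The latter shows that an iterative mechanism based on a finite amount of market information cannot always find an equilibrium. That result holds already for two goods, where continuous tatonnement always converges.

The obstruction found here starts at three goods. It applies to continuous time, to discontinuous rules on a grid and to random rules, and it concerns even a single visit near an equilibrium. It also differs from the bounds of Hirsch, Papadimitriou and Vavasis (1989) and Papadimitriou and Yannakakis (2010), which are exponential in the number of goods and do not restrict memory.

The idea is that a mechanism with bounded memory cannot tell whether it is far out in the price space. To return from there it must obey a form of the law of supply and demand, on average and within a bounded time. We then construct a ring of prices, free of equilibria, in which this law confines every such mechanism. Traps for finite automata in labyrinths go back to Budach (1978). Our induction resembles the treatment of random walks in an orthant by Fayolle, Malyshev and Menshikov (1995), and the final exponential estimate is a standard drift argument [Hajek (1982)].

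Three restrictions should be kept in mind.

- The bad initial condition includes the memory state. For continuous memory this is unavoidable. For general finite automata with a prescribed initial state the question remains open.
- We use the textbook boundary condition for strongly monotone preferences. We do not prove the result under the condition of Doup, van der Laan and Talman (1984), where $z$ is continuous on the closed simplex and every free good is in excess demand.
- The mechanism observes only prices and excess demands. Knowledge of the total endowments would give it natural units, and is not covered.

Section 2 describes the mechanisms and states the main result. Section 3 constructs the economies, and section 4 contains the proof. In section 5 we give the upper bounds and determine the order of the memory needed for three goods.

## 2. The description of the mechanisms

Let $I=\{1,\dots,n+1\}$ and $H=\{y\in R^{n+1}\mid\sum_i y_i=0\}$, with the maximum norm. Let $e(j)$ be the $j$-th unit vector, $e$ the vector of ones, and $q(j)=e(j)-e/(n+1)$. The vectors $q(j)$ generate a lattice $L$ in $H$. Every point of $H$ lies at distance less than one from $L$, as is seen by rounding its components down and projecting on $H$.

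Fix a grid size $\gamma>0$. We normalize prices to have product one and write $p_i=\exp(\gamma y_i)$ with $y\in H$. Adding $q(j)$ to $y$ raises the price of good $j$ by one tick relative to the other prices. The values of the excess demands are

$$\zeta_i(y)=p_iz_i(p),\qquad i\in I,$$

and Walras' law says that $\zeta(y)\in H$.

**Definition 2.1.** An *economy* is a bounded $C^\infty$ function $\zeta:H\to H$ for which there are $R$ and $\kappa>0$ such that $\zeta_i(y)\ge\kappa$ whenever $y_i<-R$. Its *reach* from $v\in H$ is the least $D\ge0$ such that, for all $i$,

$$\zeta_i(y)>0\quad\text{whenever } y_i<v_i-D.$$

The corresponding function $z$ is bounded from below, and $\max_iz_i$ tends to infinity at the boundary of the price simplex. Hence an equilibrium, that is a zero of $\zeta$, exists [Mas-Colell, Whinston and Green (1995, proposition 17.C.1)]. Every equilibrium $y$ satisfies $y_i-v_i\ge-D$ for all $i$, so that $\|y-v\|\le nD$.

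**Definition 2.2.** A *mechanism with bounded memory* consists of a price space $Y$, equal to $H$ or $L$, a compact metric space $M$, a number $\rho\ge1$, and a transition rule. At $(y,m)\in Y\times M$ the rule reads $m$ and the function

$$x\mapsto\zeta(y+x),\qquad \|x\|\le\rho. \tag{2.1}$$

From these it determines a joint probability distribution of a step in $Y$ of norm at most $\rho$ and a new memory state. For each economy this distribution must be weakly continuous in $(y,m)$. The mechanism is *deterministic* if the distribution is always a point mass.

The rule does not read $y$ itself. This expresses independence of units, since a change of units with product one translates $y$ and leaves the values $p_iz_i$ unchanged.

If $Y=L$ and $M$ is finite, the continuity requirement is void and we speak of an *automaton*. An automaton is *sign-driven* if it reads only $m$ and the signs of $\zeta(y)$.

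For the lower bounds we use definition 2.2 only on the economies of section 3, whose derivatives of each order have a common bound. The results therefore also cover differential equations

$$(\dot y,\dot m)=f\big(m,\zeta(y),\zeta'(y),\dots,\zeta^{(k)}(y)\big),$$

where $f$ is locally Lipschitz and keeps $m$ in a compact subset of a Euclidean space. On these economies the speed is bounded, so the time-one map is a mechanism, and the motion between integer times is absorbed by enlarging the number $r$ below. Continuous rules with finitely many lags are covered by putting the past steps and observations in $m$.

Let $(y_t,m_t)$, $t=0,1,\dots$, denote a run. For $r\ge1$ let $\tau_r$ be the first time at which $y_t$ is within distance $r$ of an equilibrium. Let $W_r(D)$ be the supremum of $E\tau_r$ over all economies and all initial conditions $(y_0,m_0)$ for which the reach from $y_0$ is at most $D$.

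**Theorem 2.3.** Let $n\ge2$ and $r\ge1$. For every mechanism with bounded memory there is a $c>0$ such that $W_r(D)\ge e^{cD}$ for all large $D$. If the mechanism is deterministic, there are an economy and an initial condition for which $\tau_r=\infty$.

Allowing every initial memory state is the usual meaning of global convergence for a dynamical system. It also reflects that the economy may change without the auctioneer being told to start afresh.

## 3. The labelling of the price space

From now on $n\ge2$. Choose a smooth function $\varphi\ge0$ on $H$, supported in the unit ball and equal to one near the origin, such that $\sum_{x\in L}\varphi(y-x)=1$ for all $y$. Such a function exists because the open unit balls around the points of $L$ cover $H$. For an integer labelling $l:L\to I$ we define

$$\zeta^l(y)=-\sum_{x\in L}\varphi(y-x)\,q(l(x)). \tag{3.1}$$

Near a grid point with label $j$, good $j$ is in excess supply and all other goods are in excess demand. We call $l$ *proper* if there is an $R$ such that $l(x)=j$ implies $x_j\ge-R$. This is the analogue of Sperner's boundary condition. The next lemma is immediate from (3.1).

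**Lemma 3.1.** The value $\zeta^l(y)$ depends only on the labels within distance one of $y$. If $g$ is not among these labels, then $\zeta^l_g(y)=1/(n+1)$ and $y$ is not an equilibrium. If $l$ is proper, then $\zeta^l$ is an economy.

We first construct finitely many economies that test whether a mechanism can return from far away.

**Definition 3.2.** A *pattern* is a pair $(Z,P)$ of disjoint subsets of $I$ whose union $J$ is neither empty nor equal to $I$. Its *height function* is

$$\Lambda(y)=\min\Big\{\min_{j\in Z}(-y_j),\ \max_{j\in P}(-y_j)\Big\},$$

where a term with an empty index set is omitted. A good $j\in Z$ is *active* at $y$ if $-y_j=\Lambda(y)$. A good $j\in P$ is active if $-y_j=\max_{i\in P}(-y_i)=\Lambda(y)$. The *pattern labelling* assigns to each grid point its first active good.

The function $\Lambda$ has Lipschitz constant one, and the pattern labelling uses only labels in $J$. Let $L_J$ be the lattice generated by the $q(g)$, $g\notin J$. Translation by $-q(g)$, $g\notin J$, preserves the pattern labelling and lowers $\Lambda$ by $1/(n+1)$. Put

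$$s(y)=\max_{j\in J}y_j-\min_{j\in J}y_j .$$

Since $L_J$ spans the subspace $\{s=0\}$, each set $\{y\in Y\mid s(y)\le A\}$ is compact modulo $L_J$.

The *test labelling* of a pattern agrees with the pattern labelling where $\Lambda\le0$. Elsewhere it assigns the first index of a largest component. In both cases label $j$ implies $x_j\ge0$, so the labelling is proper. The resulting economy is the *test economy* of the pattern. Its reach from $v$ is at most $\|v\|+1$.

**Lemma 3.3.** If $s(y)>0$, then on the open ball of radius $s(y)/4$ around $y$ the height function and the pattern labelling coincide with those of a pattern with a smaller set $J$.

*Proof.* There is a $j\in J$ for which $-y_j$ differs from $\Lambda(y)$ by at least $s(y)/2$. The sign of this difference is constant on the ball.

If $j\in Z$, the difference is positive and $j$ can be deleted from $Z$. If $j\in P$ and the difference is negative, then $j$ does not attain the maximum over $P$ and can be deleted from $P$. If $j\in P$ and the difference is positive, no good of $P$ is active and $P$ can be replaced by the empty set. In each case the height and the active goods on the ball are unchanged. □

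Next we construct the ring. For $u\in R^{n+1}$ with $\sum_ju_j=1$ let

$$\lambda(u)=\min\Big\{\min_{j\in I}u_j,\ \max(u_1,u_2,u_3)-\tfrac25\Big\}.$$

The set $\{\lambda\ge0\}$ consists of three simplices in the corners of the unit simplex. Any two of them meet, but the three have no common point.

Good $j$ is *active* at $u$ if $u_j=\lambda(u)$, or if $j\le3$ and $u_j=\max(u_1,u_2,u_3)=\lambda(u)+\frac25$. A good $i\le3$ is *leading* if it maximizes

$$\sigma_i=u_i+2u_{i-1}$$

over $\{1,2,3\}$, with these indices taken modulo 3. Define the closed sets

$$F_j=\{u\mid\lambda(u)\le0,\ j\text{ is active}\}\cup\{u\mid\lambda(u)\ge0,\ j\text{ is leading}\},\qquad j\in I,$$

and put $a=1/(20(n+1))$.

**Lemma 3.4.** If $u$ lies in all sets $F_j$, then $\lambda(u)=-4a$.

*Proof.* Suppose first that $\lambda(u)<0$. Then all goods are active, so $k\le3$ components equal $\lambda(u)+\frac25$ and the others equal $\lambda(u)$. From $(n+1)\lambda(u)+2k/5=1$ we obtain $k=3$ and $\lambda(u)=-4a$.

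Now suppose that $\lambda(u)\ge0$. A good that is not leading must be active, with $\lambda(u)=0$. Its component is then $0$, or else the good is one of the first three and its component is $\frac25=\max(u_1,u_2,u_3)$. In particular $u_j=0$ for $j>3$, so that $u_1+u_2+u_3=1$. It follows that $\sigma_i=\sigma_{i+1}$ if and only if $u_{i-1}=\frac13$. There are three cases.

(a) Three goods are leading. Then $u_1=u_2=u_3=\frac13$, which contradicts $\lambda(u)\ge0$.

(b) Exactly $i$ and $i+1$ are leading. Then $u_{i-1}=\frac13$, although $u_{i-1}$ must be $0$ or $\frac25$.

(c) Only $i$ is leading. If $u_{i-1}=u_{i+1}=0$, then $\sigma_{i+1}=2>1=\sigma_i$. If $u_{i-1}=u_{i+1}=\frac25$, then $\sigma_{i-1}=\frac65>1=\sigma_i$. If one of the two is $0$ and the other is $\frac25$, then $u_i=\frac35$, so $\frac25$ is not the maximum.

Each case gives a contradiction. □

**Definition 3.5.** Let $D$ be a positive multiple of 5. Put $u(y)=e/(n+1)-y/D$ and $\Lambda_D(y)=D\lambda(u(y))$. The labelling $l_D$ assigns to $x\in L$ the first active good at $u(x)$ if $\Lambda_D(x)\le0$, and the first leading good otherwise. The *ring economy* of size $D$ is $\zeta^{l_D}$.

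The function $\Lambda_D$ has Lipschitz constant one. For large $D$ the set $\{\Lambda_D\ge0\}$ contains grid points.

**Lemma 3.6.** There is an $\eta>0$, depending only on $n$, such that for all large $D$ the following holds.

(i) The labelling $l_D$ is proper. The reach from any $v$ with $\Lambda_D(v)\ge0$ is at most $D+1$.

(ii) If $\Lambda_D(y)\ge-3aD$, some label is missing within distance one of $y$.

(iii) If $-2aD\le\Lambda_D(y)\le-aD$, then on the ball of radius $\eta D$ around $y$ the labelling $l_D$ is the translate of a pattern labelling by a vector in $L$. On this ball $\Lambda_D$ differs by a constant from the translated height function.

*Proof.* (i) If $l_D(x)=j$, then $u_j(x)\le1$. Since $u_j(v)\ge0$, this gives $x_j\ge v_j-D$. Now apply lemma 3.1.

(ii) By lemma 3.4 the complements of the sets $F_j$ form an open cover of the compact set $\{\lambda\ge-3a\}$. It suffices that $1/D$ is smaller than a Lebesgue number of this cover.

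(iii) Take $u^0$ with $-2a\le\lambda(u^0)\le-a$. Let $Z$ be the set of goods with $u^0_j=\lambda(u^0)$, and let $P$ be the set of the other active goods. By lemma 3.4, $(Z,P)$ is a pattern. On a neighbourhood of $u^0$ we have $\lambda<0$ and

$$\lambda(u)=\min\Big\{\min_{j\in Z}u_j,\ \max_{j\in P}u_j-\tfrac25\Big\},$$

and the active goods are those of this shorter expression.

The vector $x=(2D/5)\sum_{j\in P}q(j)$ lies in $L$. The functions $Du_j(y)$, $j\in Z$, and $D(u_j(y)-\frac25)$, $j\in P$, all differ from $-(y+x)_j$ by the same constant. This proves the assertion on the neighbourhood. A Lebesgue number for the cover of the compact set $\{-2a\le\lambda\le-a\}$ by these neighbourhoods gives $\eta$. □

We remark that all these economies are sums of $n+1$ individual excess demands that are bounded from below and satisfy the strong axiom of revealed preference. To see this, let

$$w_k(y)=\sum_{l(x)=k}\varphi(y-x),\qquad h=\Big(\sum_ip_i^{-1}\Big)^{-1},\qquad d^k_i(p)=-q_i(k)/p_i .$$

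Then $z=\sum_k(w_k+h)d^k$, and each term is bounded from below since $l$ is proper. If $\bar p\ne p$ and $\bar p^{T}d^k(p)\le0$, the inequality between the arithmetic and geometric means gives $\bar p_k>p_k$. So there are no revealed preference cycles.

Moreover, by Debreu (1974), on any compact set of positive prices $z$ agrees with the excess demand of $n+1$ consumers with continuous, monotone and strictly convex preferences. This applies in particular to a neighbourhood of the ring.

## 4. The behaviour of a mechanism with bounded memory

Fix a mechanism with bounded memory and a number $r\ge1$. The mechanism can also be run on $\zeta^l$ for a pattern labelling $l$, since on each bounded set $l$ agrees with a proper labelling. For such a run let $\nu$ be the first time $t$ at which

$$\Lambda(y_t)\ge\Lambda(y_0)+1 .$$

We call the mechanism *responsive* if $E\nu<\infty$ for every pattern and every initial condition. For $J=\{j\}$ this says that the price of good $j$ falls when $j$ is persistently the only good in excess supply.

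**Lemma 4.1.** If the mechanism is not responsive, then $E\tau_r=\infty$ for some initial condition in a test economy.

*Proof.* Take a pattern and an initial condition with $E\nu=\infty$. After a translation in $L_J$ we may assume that $\Lambda(y_0)\le-(\rho+r+2)$. For $t<\nu$, all grid points within distance $\rho+r+1$ of $y_t$ then have $\Lambda\le0$. On these points the test labelling equals the pattern labelling, so the two runs have the same law up to time $\nu$. These points carry only labels in $J$. By lemma 3.1 we have $\tau_r\ge\nu$. □

The next lemma is where the boundedness of the memory is used.

**Lemma 4.2.** If the mechanism is responsive, there is an integer $T\ge1$ such that for every pattern and every initial condition

$$E[\Lambda(y_k)-\Lambda(y_0)]\ge1\qquad\text{for all }k\ge T. \tag{4.1}$$

*Proof.* There are finitely many patterns, and we use induction on $|J|$. Let $T_0$ satisfy (4.1) for all patterns with a smaller set $J$, with $T_0=1$ if $|J|=1$. Put $A=4(\rho T_0+1)$.

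Suppose first that $s(y_0)>A$, which cannot happen if $|J|=1$. The first $T_0$ steps depend only on labels within distance $\rho T_0+1$ of $y_0$. By lemma 3.3 and the induction hypothesis, these steps raise $\Lambda$ by at least one in expectation.

For the other initial conditions, let $V_k(y,m)$ be the largest expected rise of $\Lambda$ over all stopping times with values in $\{1,\dots,k\}$, for the run starting at $(y,m)$. With $V_0=0$ we have

$$V_{k+1}(y,m)=E\big[\Lambda(y_1)-\Lambda(y)+\max\{0,V_k(y_1,m_1)\}\big].$$

Steps are bounded and the transition rule is weakly continuous, so each $V_k$ is continuous. It is also invariant under $L_J$ and nondecreasing in $k$.

Since $|\Lambda(y_{\min(\nu,k)})-\Lambda(y_0)|\le\rho\nu$ and $E\nu<\infty$, dominated convergence shows that for each $(y,m)$ there is a $k$ with $V_k(y,m)>\frac12$. The set $\{y\in Y\mid s(y)\le A\}\times M$ is compact modulo $L_J$. Hence a single $k_0$ gives $V_{k_0}>\frac12$ on this whole set.

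Now divide a run into blocks. A block that starts with $s>A$ lasts $T_0$ steps. Any other block ends at the optimal stopping time for $V_{k_0}$. Each block has length between $1$ and $T_1=\max(T_0,k_0)$. Given the past, it raises $\Lambda$ by at least $\frac12$ in expectation.

At least $k/T_1$ and at most $k$ blocks start before time $k$, and whether a block does so is known when it starts. The expected rise over these blocks is therefore at least $k/(2T_1)$. The last of them ends between times $k$ and $k+T_1$. Hence

$$E[\Lambda(y_k)-\Lambda(y_0)]\ge k/(2T_1)-\rho T_1,$$

which is at least one for all large $k$. □

We can now prove a more precise form of theorem 2.3. The economies occurring in it do not depend on the transition rule.

**Theorem 4.3.** Let $n\ge2$ and $r\ge1$. For every mechanism with bounded memory at least one of the following statements holds.

(a) In one of the finitely many test economies there is an initial condition with $E\tau_r=\infty$.

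(b) There is a $c>0$ such that in every ring economy of large enough size $D$, for every $y_0\in Y$ with $\Lambda_D(y_0)\ge0$ and every $m_0\in M$,

$$\Pr(\tau_r\le e^{cD})\le e^{-cD}.$$

If the mechanism is deterministic, all these runs are bounded and have $\tau_r=\infty$.

*Proof.* If the mechanism is not responsive, lemma 4.1 gives (a). So assume that it is responsive. Take $T$ from lemma 4.2 and put $b=\rho T$. Let $D$ be so large that lemma 3.6 applies, $\eta D>b+1$ and $aD>b+r$.

Put $X_i=\Lambda_D(y_{iT})$. Then $X_0\ge0$ and $|X_{i+1}-X_i|\le b$. Suppose that $X_i$ lies in the band $[-2aD,-aD]$. By lemma 3.6(iii) the next $T$ steps are those of a run in a translated pattern, so $X_{i+1}-X_i$ has conditional expectation at least one.

Let $\theta=1/b^2$. From $e^x\le1+x+x^2$ for $|x|\le1$ we obtain, in the band,

$$E\big[e^{-\theta(X_{i+1}-X_i)}\mid\text{past}\big]\le1-\theta+\theta^2b^2=1 .$$

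So $e^{-\theta X_i}$ is a supermartingale as long as $X_i$ stays in the band.

To get below $-2aD$, the sequence must at some index $i$ lie in $(-aD-b,-aD]$ and then leave the band through its lower end. For a given $i$, optional stopping bounds the probability of this by $e^{-\theta(aD-b)}$. Therefore

$$\Pr(X_i<-2aD\text{ for some }i\le N)\le Ne^{-\theta(aD-b)} .$$

Outside this event, every point within distance $r$ of some $y_t$, $t\le N$, has $\Lambda_D\ge-2aD-b-r\ge-3aD$. By lemmas 3.6(ii) and 3.1 no such point is an equilibrium. Taking $c=\theta a/3$ and $N=\lceil e^{cD}\rceil$ proves the estimate in (b) for large $D$.

If the mechanism is deterministic, then $X_{i+1}\ge X_i+1$ in the band. Hence $X_i\ge-aD-b$ for all $i$. The run stays in the compact set $\{\Lambda_D\ge-2aD-b\}$, and $\tau_r=\infty$. □

*Proof of theorem 2.3.* In case (a), $W_r(D)$ is infinite for all large $D$, and for a deterministic mechanism $\tau_r=\infty$. In case (b), lemma 3.6(i) gives $W_r(D+1)\ge\frac12e^{cD}$ for all large multiples $D$ of 5. Since $W_r$ is nondecreasing, the bound follows with a smaller $c$. The deterministic assertion is part of (b). □

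For mechanisms that use only signs, as (1.1) does, the failure cannot be removed by a genericity assumption.

**Corollary 4.4.** For a sign-driven automaton, the alternative obtained in the proof of theorem 4.3 also holds for every economy $\zeta$ with $\sup_y\|\zeta(y)-\zeta^l(y)\|<1/(n+1)$, where $\zeta^l$ is the test or ring economy concerned. It persists when the starting point and the grid are shifted by a small vector.

*Proof.* Near the grid points $\zeta$ and $\zeta^l$ have the same signs, so the runs have the same law. In lemma 4.1 and theorem 4.3 the absence of equilibria was always deduced from a missing label $g$. At such points $\zeta^l_g=1/(n+1)$, and hence $\zeta_g>0$. □

A prescribed initial state does not help an automaton that restarts at bounded intervals.

**Corollary 4.5.** Suppose that an automaton starts in a state $m^0$ and always returns to $m^0$ within $N$ steps. Then theorem 2.3 holds with the initial memory state restricted to $m^0$.

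*Proof.* Observed at its returns to $m^0$, the automaton is a mechanism without memory, with $N\rho$ in place of $\rho$. Apply theorem 2.3 to this mechanism with $r+N\rho$ in place of $r$. □

For general compact memory the initial state cannot be prescribed. Take a sequence of steps tending to zero whose partial sums are dense in $H$, and let $M=\{0,1,\frac12,\frac13,\dots\}$. In state $1/k$ make the $k$-th step and pass to $1/(k+1)$. In state $0$ do nothing. This rule is continuous, and from state $1$ it comes near every equilibrium.

## 5. The amount of memory

We now show that the exponential order in theorem 2.3 is attained, and that a small but growing memory removes it. A *supply step* replaces $y$ by $y-q(j)$, where $j$ is the first good in excess supply. If there is no such good, $y$ is an equilibrium and no step is made.

With two goods, supply steps alone lead to within one tick of an equilibrium, so the assumption $n\ge2$ is needed. In the next theorem $D\ge1$ and the constants depend only on $n$.

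**Theorem 5.1.**

(i) There is a random sign-driven automaton with one state for which $W_1(D)\le e^{CD}$ for all $D$.

(ii) For each $D$ there is a deterministic sign-driven automaton with $O(D^n)$ states and $\rho=1$ for which $W_1(D)=O(D^n)$.

(iii) There is a deterministic sign-driven rule with one unbounded counter that has $\tau_1<\infty$ in every economy and from every initial condition. When the counter starts at zero and the reach is at most $D$, it has $\tau_1=O(D^n)$.

*Proof.* Let $v$ be the starting point, and let the reach from $v$ be at most $D$.

(i) Put $\beta=1/(4(n+1))$. With probability $1-\beta$ make a supply step. Otherwise make a step chosen uniformly from the vectors $\pm q(j)$.

If $y_j<v_j-D$, a supply step raises $y_j$ by $1/(n+1)$. The expected change of $y_j$ is then at least $(1-\beta)/(n+1)-\beta\ge2\beta$. So the function $U(y)=\sum_j\exp(\beta(v_j-D-y_j))$ satisfies

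$$E[U(y_{t+1})\mid y_t]\le(1-\beta^2)U(y_t)+2(n+1).$$

Hence there is a constant $C_0\ge n+1$ such that $U$ falls by at least one in expectation outside $\{U\le C_0\}$. From any $y$ this set is reached in expected time at most $U(y)$.

The set $\{U\le C_0\}$ contains $v$ and lies within distance $O(D)$ of it. From any of its points, a particular sequence of $O(D)$ steps leads to within distance one of an equilibrium, and this sequence has probability $e^{-O(D)}$. After a failed attempt $U\le e^{O(D)}$. The expected total time is therefore $e^{O(D)}$.

(ii) Fix a closed walk from the origin, with steps $\pm q(j)$, through all grid points of norm at most $2n(D+1)$. Its length can be taken to be $N=O(D^n)$. The automaton repeats a cycle consisting of $(n+1)N$ supply steps followed by the steps of this walk. Its state is its position in the cycle.

Let $\mu(y)=\min_j(y_j-v_j)$. A good in excess supply has $y_j\ge v_j-D$. Unless an equilibrium has been reached, a supply step from $y$ to $\bar y$ therefore gives

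$$\mu(\bar y)\ge\min\{\mu(y)+1/(n+1),\,-D-1\}.$$

Initially $\mu=0$, and an initial part of the walk leaves $\mu\ge-N$. So $\mu\ge-D-1$ when the first complete walk begins, which means that $\|y-v\|\le n(D+1)$. All equilibria lie within distance $nD$ of $v$, and the walk passes within distance one of each of them.

(iii) Let the counter run through the cycles of (ii) for the parameters $1,2,4,\dots$, with nondecreasing lengths. As in (ii), $\mu\ge-D-1$ at the start of every complete walk. So the first complete walk with parameter at least $D$ succeeds. Summing the lengths of the cycles gives the time bound. □

For three goods the number of states in (ii) must grow as a power of $D$.

**Theorem 5.2.** Let $n=2$. There is a constant $C$, depending only on $\rho$ and $r$, such that every deterministic automaton with $S$ states has $W_r(CS^{10})=\infty$. Thus, for fixed $\rho$ and $r$, a deterministic automaton needs $\Theta(\log D)$ bits of memory to succeed from all initial conditions with reach at most $D$.

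*Proof.* We make lemma 4.2 quantitative. For a given pattern, call $(y,m)$ modulo $L_J$ a *configuration*. If $|J|=1$ there are $S$ configurations. If $J=\{j,k\}$, a configuration is determined by $m$ and the integer $y_j-y_k$. Once a configuration recurs, the sequence of configurations is periodic, and $\Lambda$ changes by a multiple of $\frac13$ in each period.

Suppose that this change is not positive, for a period of length at most $N$ that starts at a point $y$ with $s(y)=O(N)$. From then on $\Lambda$ never rises by more than $\rho N$. Translate $y$ by a vector in $L_J$ so that $\Lambda(y)\le-(\rho N+\rho+r+1)$ and $\|y\|=O(N)$. As in lemma 4.1, we obtain a run with $\tau_r=\infty$ in the test economy, with reach $O(N)$. Below we always have $N=O(S^5)$. We may therefore assume that every period we meet raises $\Lambda$ by at least $\frac13$.

If $|J|=1$, a period of length at most $S$ begins within $S$ steps. So there is a $T_0=O(S^2)$ such that any $T_0$ steps raise $\Lambda$ by at least one.

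Now let $|J|=2$, and let $B$ be the set of configurations with $s\le4(\rho T_0+1)$. Then $|B|=O(S^3)$. Divide a run into blocks, taking one step from a configuration in $B$ and $T_0$ steps otherwise. A block of the first kind lowers $\Lambda$ by at most $\rho$. By lemma 3.3, a block of the second kind raises it by at least one.

Consider the first $\lceil(\rho+1)|B|\rceil+1$ blocks, which last $O(S^5)$ steps. If at most $|B|$ of them start in $B$, together they raise $\Lambda$ by at least one. Otherwise a configuration in $B$ recurs. In that case the initial loss is $O(S^5)$, and it is made up in $O(S^5)$ periods of length $O(S^5)$. In both cases $\nu\le T'$ for some $T'=O(S^{10})$ that does not depend on the initial condition.

Finally, take a ring economy whose size $D$ is a sufficiently large constant multiple of $T'$, and start with $\Lambda_D\ge0$. By lemma 3.6(iii), whenever $\Lambda_D$ drops into $(-aD-\rho,-aD]$, it rises by at least one within $T'$ steps, and this repeats until it exceeds $-aD$ again. So $\Lambda_D$ never falls below $-aD-\rho(T'+1)$. By lemma 3.6(ii) we have $\tau_r=\infty$, and the reach is $O(S^{10})$. The matching upper bound on the number of bits is theorem 5.1(ii). □

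The searches in theorem 5.1 only serve to show that the bounds have the right order. The process (1.1) uses a comparable memory in an economically meaningful way. If $v$ is its starting point, then on its path a good in excess demand has the largest value of $y_j-v_j$. So no such difference can fall below $-D$, and the path stays within distance $nD$ of $v$. Storing $y-v$ to the nearest tick takes $n\log_2D+O(1)$ bits.
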